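# FINITE ELEMENT CONVERGENCE FOR IRREVERSIBLE TOTAL VARIATION REGULARIZED DAMAGE IN TWO DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise affine discretizations of planar rate-independent partial damage with isotropic total variation regularization and exact irreversibility are analyzed. The meshes are quasi-uniform, nonobtuse and mildly nondegenerate, which includes all uniform refinements of a nonobtuse triangulation. For strictly convergent initial data with a (semi)stable limit, convergence of subsequences is proved without any relation between mesh size and step size. Incremental minimization yields energetic solutions. Alternate minimization yields semistable energetic solutions if the driving force is capped at a level $M_h\to\infty$ with $hM_h\to0$. An example shows that the usual tool, discrete mutual recovery sequences, is not available for general stable states. It is restored along discrete evolutions by counting connected components of sublevel sets.

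## 1. Introduction

We study finite element approximations of the quasistatic evolution driven by the functional

$$|Dz|(\Omega)+\int_\Omega a(z)\,W\big(e(u+u_D(t))\big)+\rho(1-z)\,\mathrm dx-\langle f(t),u\rangle,$$

where $u$ is a displacement and the damage variable $z$ takes values in $[0,1]$ and may only decrease in time. Every time step contains a total variation minimization under the bilateral constraint $0\le z\le z^{k-1}$. With such applications in mind, Bartels and Milicevic study in [3] the bilaterally constrained ROF problem for fixed obstacles. In the evolution, however, the upper obstacle is the previous finite element solution. It depends on the mesh, and the constraint keeps its downward errors through an unbounded number of steps. It is therefore not clear that accurate solutions of the single steps approximate the right evolution.

Thomas proves existence of energetic solutions in [14]. The general convergence theory of Mielke, Roubíček and Stefanelli [11, 12] rests on *mutual recovery sequences*, which show that limits of stable states are stable. In [14] they are obtained by taking the minimum of two functions, an operation that leaves the finite element space. The closest numerical works are [4, 5], which address convergence to the weaker semistable energetic solutions. Bartels, Milicevic and Thomas use alternate minimization in [4]. Together with Weber they analyze in [5] a piecewise affine scheme whose step size is tied to the mesh size, for a class of regularizations that includes a $BV$ case. We do not use these results and have not compared their technical hypotheses with ours.

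Our purpose is to treat the Euclidean total variation with the exact constraint and with mesh size $h$ and step size $\tau$ tending to zero independently. In this setting stability does *not* pass to the limit in general. On the standard mesh of halved squares, a row of low nodal values can pin an interface that is unstable in the continuum (Proposition 7.1). A convergence proof must therefore use more than discrete stability and an energy bound.

We use the number $\Pi(\psi)$ of connected components of the sublevel sets of $\psi$, integrated over the levels, and prove two statements.

- Functions below a finite element obstacle $\psi$ can be approximated by finite element functions below $\psi$ with an excess of total variation of order $(h(1+\Pi(\psi)))^{1/2}$ (Theorem 5.2).
- On the meshes of Assumption 2.2 and for strictly convergent initial data, the discrete evolutions satisfy $h\Pi(z_h(t))\to0$, however many steps are taken (Proposition 6.3).

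Convergence of subsequences follows (Theorem 4.3). For incremental minimization the limit satisfies the energy balance and the total variations converge. For alternate minimization we either cap the driving force or assume a condition on the computed strains. Three dimensions, obtuse meshes and the uncapped scheme without that condition remain open.

Several ingredients are classical. Bounds on the number of components are used in planar fracture by Dal Maso and Toader [7], and $\Pi$ is a total persistence in the sense of [9]. The inequality for parallel sets in Lemma 5.1 goes back to Sz.-Nagy [13]. Lemma 6.1 quantifies the argument behind discrete maximum principles on nonobtuse meshes, cf. [8].

Sections 2 and 3 contain the notation and the model. The schemes and the main theorem are stated in Section 4. Section 5 deals with approximation below an obstacle, Section 6 with the convergence proof, and Section 7 with the counterexample.

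## 2. Preliminaries

**2.1. Notation.** Throughout, $\Omega\subset\mathbb R^2$ is a bounded, connected, polygonal Lipschitz domain, and $c$ denotes positive constants that depend only on the data and the mesh regularity. We write $\mathrm{TV}(v)=|Dv|(\Omega)$ for the total variation defined with the Euclidean norm, $P(A;\Omega)$ for the perimeter of $A$ in $\Omega$, and $P(A)$ for its perimeter in $\mathbb R^2$. A sequence converges *strictly* if it converges in $L^1(\Omega)$ and its total variations converge to that of the limit.

We use compactness, lower semicontinuity and the coarea formula in $BV(\Omega)$, cf. [1], as well as the inequality

$$\mathrm{TV}(v\wedge w)+\mathrm{TV}(v\vee w)\le \mathrm{TV}(v)+\mathrm{TV}(w) \tag{1}$$

for the pointwise minimum and maximum, and its counterpart for perimeters. Let

$$Z=\{v\in BV(\Omega):0\le v\le1\},\qquad K(\psi)=\{v\in Z:v\le\psi\}.$$

**Lemma 2.1** (cf. [14]). *Let $z_j,z\in Z$ with $z_j\to z$ in $L^1(\Omega)$, and let $v\in K(z)$. Then $v_j=v\wedge z_j$ satisfies*

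$$v_j\in K(z_j),\quad v_j\to v\text{ in }L^1(\Omega),\quad \limsup_j\big(\mathrm{TV}(v_j)-\mathrm{TV}(z_j)\big)\le \mathrm{TV}(v)-\mathrm{TV}(z). \tag{2}$$

*Proof.* Combine (1) with lower semicontinuity along $v\vee z_j\to z$. □

A sequence with the properties (2) is called a mutual recovery sequence.

**2.2. Finite element spaces.** Let $(\mathcal T_h)$, $h\to0$, be a shape regular, quasi-uniform sequence of triangulations of $\Omega$ with nodes $\mathcal N_h$. The space $\mathcal S^1(\mathcal T_h)$ of continuous, piecewise affine functions has the nodal basis $(\varphi_p)$. We set

$$Z_h=Z\cap\mathcal S^1(\mathcal T_h),\qquad K_h(\psi)=K(\psi)\cap\mathcal S^1(\mathcal T_h),\qquad \varphi_C=\sum_{p\in C}\varphi_p\quad(C\subset\mathcal N_h).$$

**Assumption 2.2.** No triangle has an obtuse angle. There are $\omega>0$ and sets $\mathcal X_h\subset\mathcal N_h$ with $h\,\#\mathcal X_h\to0$ such that every node outside $\mathcal X_h$ is a vertex of some triangle whose angles at the other two vertices are at most $\pi/2-\omega$.

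**Remark 2.3.** Uniformly acute meshes satisfy the assumption. So do the uniform (red) refinements of any nonobtuse triangulation $\mathcal T_0$, with $\mathcal X_h$ the nodes of $\mathcal T_0$. Indeed, at every other node all three angles of some coarse triangle occur, and we choose a triangle that has its largest angle there.

For $v\in Z_h$ and $s\in(0,1)$, a *pit of $v$ at level $s$* is a connected component of $\{p\in\mathcal N_h:v(p)<s\}$ in the graph formed by the edges of $\mathcal T_h$. No triangle has vertices in two different pits of the same level. We define

$$\Pi(v)=\int_0^1\#\{\text{pits of $v$ at level }s\}\,\mathrm ds .$$

Given $n\in\mathbb N$, a pit is *small* if it has at most $n$ nodes and does not meet $\mathcal X_h$. The same integral with only small pits counted is denoted by $\Pi_n(v)$. Constants $c$ do not depend on $n$.

## 3. Model problem

Let $\Gamma_D\subset\partial\Omega$ be a nonempty union of closed segments resolved by the meshes, and set

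$$U=\{u\in H^1(\Omega;\mathbb R^2):u|_{\Gamma_D}=0\},\qquad U_h=U\cap\mathcal S^1(\mathcal T_h)^2.$$

Let $e(u)$ be the symmetric gradient and $W(e)=\frac12\mathbb Ce:e$ with a symmetric, positive definite elasticity tensor $\mathbb C$. The function $a:[0,1]\to(0,\infty)$ is Lipschitz continuous and nondecreasing, and $\rho\ge0$. The loads satisfy $u_D\in C^1([0,1];H^1(\Omega;\mathbb R^2))$ and $f\in C^1([0,1];U^*)$. We define

$$F(t,u,z)=\int_\Omega a(z)W\big(e(u+u_D(t))\big)+\rho(1-z)\,\mathrm dx-\langle f(t),u\rangle .$$

Since $z$ decreases in time, the term $\rho(1-z)$ accounts for the dissipated energy. The unique minimizers of $F(t,\cdot,z)$ in $U$ and $U_h$ are denoted by $u(t,z)$ and $u_h(t,z)$, and the minimal values by $J(t,z)$ and $J_h(t,z)$. The total energies are $E=\mathrm{TV}+J$ and $E_h=\mathrm{TV}+J_h$.

**Definition 3.1.** A state $z\in Z$ is *stable* at time $t$ if it minimizes $E(t,\cdot)$ in $K(z)$. It is *semistable* if it minimizes $\mathrm{TV}+F(t,u(t,z),\cdot)$ in $K(z)$. A nonincreasing map $z:[0,1]\to Z$ is an *energetic solution* if, for every $t$, the state $z(t)$ is stable and

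$$E(t,z(t))=E(0,z(0))+\int_0^t\partial_tJ(\xi,z(\xi))\,\mathrm d\xi. \tag{3}$$

It is a *semistable energetic solution* if, for every $t$, the state $z(t)$ is semistable and (3) holds with "$\le$".

**Lemma 3.2.** *The functions $J,J_h,\partial_tJ,\partial_tJ_h$ are uniformly bounded on $[0,1]\times Z$. If $t_h\to t$ and $z_h\to z$ in $L^1(\Omega)$ with $z_h,z\in Z$, then $u_h(t_h,z_h)\to u(t,z)$ in $U$, and*

$$J_h(t_h,z_h)\to J(t,z),\qquad \partial_tJ_h(t_h,z_h)\to\partial_tJ(t,z).$$

*The maps $u$, $J$ and $\partial_tJ$ are continuous in the same sense.*

*Proof.* Korn's inequality bounds all minimizers in $U$. Subtracting the equations for $u=u(t,z)$ and $u_h=u_h(t_h,z_h)$ gives

$$\|u-u_h\|_U\le c\Big(\inf_{w_h\in U_h}\|u-w_h\|_U+\|(a(z_h)-a(z))\,e(u+u_D(t))\|_{L^2}+|t_h-t|\Big).$$

The right-hand side tends to zero by density and dominated convergence. The same estimate holds with $U$ in place of $U_h$. The remaining claims follow from the formula

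$$\partial_tJ(t,z)=\int_\Omega a(z)\,\mathbb Ce(u+u_D):e(\dot u_D)\,\mathrm dx-\langle\dot f,u\rangle$$

and its discrete analogue. □

## 4. Finite element discretization

Let $\tau=1/m$, $t_k=k\tau$ and $z_h^0\in Z_h$. To allow for iterative solvers such as those of [3], we call an admissible function a *$\delta$-minimizer* if its energy exceeds the minimum by at most $\delta\ge0$.

**Algorithm 4.1** (Incremental minimization). *For $k=1,\dots,m$ compute a $\delta$-minimizer $z_h^k$ of $E_h(t_k,\cdot)$ in $K_h(z_h^{k-1})$.*

**Algorithm 4.2** (Alternate minimization). *Fix $M_h\in(0,\infty]$. For $k=1,\dots,m$:*

*(1) Compute $u_h^k=u_h(t_k,z_h^{k-1})$ and set $W_h^k=W(e(u_h^k+u_D(t_k)))$.*

*(2) Compute a $\delta$-minimizer $z_h^k$ in $K_h(z_h^{k-1})$ of*

$$v\mapsto \mathrm{TV}(v)+\int_\Omega a(v)\min\{W_h^k,M_h\}+\rho(1-v)\,\mathrm dx .$$

The choice $M_h=\infty$ gives the usual alternate scheme. For both algorithms we set $z_h(t)=z_h^k$ for $t_k\le t<t_{k+1}$.

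**Theorem 4.3** (Convergence). *Let Assumption 2.2 hold and let $z_h^0\to z_0$ strictly. Let $\tau=\tau_h\to0$ be arbitrary and let $\delta=\delta_h$ satisfy $\delta/\tau\to0$.*

*(i) Let $z_0$ be stable at $t=0$. For Algorithm 4.1 there are a subsequence and an energetic solution $z$ with $z(0)=z_0$ such that, for every $t\in[0,1]$,*

$$z_h(t)\to z(t)\ \text{strictly},\qquad u_h(t,z_h(t))\to u(t,z(t))\ \text{in }U.$$

*(ii) Let $z_0$ be semistable at $t=0$, and let $M_h\to\infty$ and $hM_h\to0$. For Algorithm 4.2 there are a subsequence and a semistable energetic solution $z$ with $z(0)=z_0$ such that, for all but countably many $t$,*

$$z_h(t)\to z(t)\ \text{weakly* in }BV(\Omega),\qquad u_h(t,z_h(t))\to u(t,z(t))\ \text{in }U.$$

*(iii) Assertion (ii) also holds for $M_h=\infty$, provided there are numbers $M_h'$ with $hM_h'\to0$ such that $\max_kW_h^k\le M_h'$ outside a union of $o(1/h)$ triangles.*

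**Remark 4.4.** (a) Strictly convergent initial data exist for every $z_0\in Z$, e.g., by Theorem 5.2 with $\psi=1$.

(b) No regularity of the solution and no restriction on the contrast $a(1)/a(0)$ is needed.

(c) The proof of (i) uses the elastic energy only through Lemma 3.2. It thus also applies to $J=J_h=\frac\alpha2\|z-g(t)\|_{L^2}^2$ with $g\in C^1([0,1];L^2(\Omega))$. Each step is then the constrained ROF problem of [3].

## 5. Approximation below a discrete obstacle

Mollification followed by interpolation nearly preserves the total variation, cf. [2, Chapter 10], but it violates the obstacle. We first make room by enlarging the sublevel sets. In the plane the cost of this is controlled by their number of components. Assumption 2.2 is not needed in this section.

We write $A^r=\{x\in\mathbb R^2:\operatorname{dist}(x,A)<r\}$. A *polygonal region* is the closure of a bounded, connected open set whose boundary consists of finitely many disjoint simple closed polygons.

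**Lemma 5.1.** *There are $r_0,c>0$ depending only on $\Omega$ such that every polygonal region $Q\subset\overline\Omega$ satisfies*

$$P(Q^r;\Omega)\le P(Q;\Omega)+cr\qquad\text{for }0<r\le r_0 .$$

*Proof.* We first give a proof of the classical inequality

$$P(Q^r)\le P(Q)+2\pi r. \tag{4}$$

Let $S$ be a set with $P(S^r)<\infty$ and let $G$ be a closed triangle with a side $\ell\subset S$. The bounded set $S^r\cap G^r$ contains the convex set $\ell^r$, so its perimeter is at least $P(\ell^r)=2|\ell|+2\pi r$. Since $P(G^r)=P(G)+2\pi r$, inequality (1) gives

$$P((S\cup G)^r)\le P(S^r)+P(G)-2|\ell| . \tag{5}$$

The same holds for any closed simple polygon $G$ with a side $\ell\subset S$. To see this, triangulate $G$ by diagonals and attach the triangles one at a time, starting at $\ell$. Each diagonal is then added twice and subtracted twice. Taking $S=\ell$ proves (4) for simple polygons.

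Next let $H$ be an open simple polygon and $S=\mathbb R^2\setminus\operatorname{conv}H$. The complement of $S^r$ is a convex subset of $\operatorname{conv}H$, so $P(S^r)\le P(\operatorname{conv}H)$. The set $\mathbb R^2\setminus H$ arises from $S$ by attaching simple polygons $G_i$, each along one side $\ell_i$ on the boundary of the convex hull. By (5),

$$P((\mathbb R^2\setminus H)^r)\le P(\operatorname{conv}H)+\sum_i\big(P(G_i)-2|\ell_i|\big)=P(H).$$

A general region has the form $Q=G\setminus\bigcup_jH_j$ with a simple polygon $G$ and holes $H_j$. Then $Q^r=G^r\cap\bigcap_j(\mathbb R^2\setminus H_j)^r$, and summing the perimeters proves (4).

To pass to relative perimeters, remove from the sides of $\Omega$ all points within distance $c_\Omega r$ of a corner. On the remaining segments erect exterior open rectangles of height $2r$. For $c_\Omega$ large and $r_0$ small they are pairwise disjoint, and the nearest point of $\overline\Omega$ to any of their points is its foot on the segment. Along every normal whose foot lies in $Q$, the indicator function of $Q^r$ jumps at height $r$. Hence

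$$P(Q^r;\mathbb R^2\setminus\overline\Omega)\ge\mathcal H^1(Q\cap\partial\Omega)-cr .$$

We subtract this from (4) and use $P(Q)=P(Q;\Omega)+\mathcal H^1(Q\cap\partial\Omega)$. □

**Theorem 5.2.** *There are $h_0,c>0$ with the following property. Let $h\le h_0$, $\psi\in Z_h$, and suppose that $\theta:=\big(h(1+\Pi(\psi))\big)^{1/2}\le1$. Then for every $v\in K(\psi)$ there is $v_h\in K_h(\psi)$ with*

$$\|v-v_h\|_{L^1}\le ch^{1/2}(1+\mathrm{TV}(v)),\qquad \mathrm{TV}(v_h)\le \mathrm{TV}(v)+c\,\theta\,(1+\mathrm{TV}(v)).$$

*Proof. Step 1: Reduction.* There are continuous functions $v_j\in Z$, each piecewise affine on some triangulation, that converge strictly to $v$. By (1) and $v_j\vee\psi\to\psi$, the functions $v_j\wedge\psi$ also converge strictly to $v$. Since $K_h(\psi)$ is compact, we may assume that $v$ is continuous and piecewise affine on some triangulation.

Set $r=h/\theta$, so that

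$$h\le r\le h^{1/2}\le\theta,\qquad r\,\Pi(\psi)\le\theta .$$

*Step 2: Enlarging the sublevel sets.* For $s\in(0,1)$ let $A_s=\{x\in\overline\Omega:v(x)<s\}$. Let $Q_s$ be the union of those components of $A_s$ that contain a node $p\in\mathcal N_h$ with $\psi(p)<s$. On an edge joining two such nodes we have $v\le\psi<s$. Thus $Q_s$ has at most $N(s)$ components, where $N(s)$ is the number of pits of $\psi$ at level $s$.

The sets $A_s'=(A_s\cup Q_s^r)\cap\Omega$ increase with $s$. For all but finitely many $s$, the closures of the components of $A_s$ are disjoint polygonal regions. Applying Lemma 5.1 to each component of $Q_s$ gives

$$P(A_s';\Omega)\le P(A_s;\Omega)+crN(s).$$

The coarea formula for the distance from each such component, together with Lemma 5.1, gives

$$|A_s'\setminus A_s|\le r\big(P(A_s;\Omega)+crN(s)\big).$$

Define $w=\int_0^1(1-\mathbf 1_{A'_s})\,\mathrm ds$ and $V=\mathrm{TV}(v)+c\theta$. Integration over $s$ shows that

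$$0\le w\le v,\qquad \mathrm{TV}(w)\le V,\qquad\|v-w\|_{L^1}\le rV .$$

Every node $p$ belongs to $Q_s$ for all $s\in(\psi(p),1)$. Therefore

$$w\le\psi(p)\quad\text{in }B_r(p)\cap\Omega\qquad\text{for all }p\in\mathcal N_h. \tag{6}$$

*Step 3: Smoothing and interpolation.* We use a shifted mollifier as in [10]. Gluing constant inward vectors with a partition of unity and rescaling, we find $b\in C_c^\infty(\mathbb R^2;\mathbb R^2)$ such that $\overline B_\varepsilon(x+\varepsilon b(x))\subset\Omega$ for all $x\in\overline\Omega$ and all small $\varepsilon>0$. Let $\varepsilon=r/(1+\|b\|_{L^\infty})$, let $\eta_\varepsilon$ be a standard mollifier, and set

$$\widetilde w(x)=(\eta_\varepsilon*w)(x+\varepsilon b(x)).$$

For $h_0$ small, $\mathrm{id}+\varepsilon b$ is a diffeomorphism whose first and second derivatives differ from those of the identity by $O(\varepsilon)$. Hence

$$\|\nabla\widetilde w\|_{L^1}\le(1+cr)V,\qquad\|D^2\widetilde w\|_{L^1}\le cV/r,\qquad\|\widetilde w-w\|_{L^1}\le crV .$$

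The last bound follows for smooth $w$ by integrating along the segments from $x$ to $x+\varepsilon(b(x)+y)$, $|y|\le1$, which lie in $\Omega$. It extends to $BV(\Omega)$ by strict approximation.

Let $v_h$ be the nodal interpolant of $\widetilde w$. The value $\widetilde w(p)$ is a weighted average of $w$ over a subset of $B_r(p)\cap\Omega$, so (6) implies $v_h\in K_h(\psi)$. In two dimensions nodal interpolation satisfies

$$\|\widetilde w-v_h\|_{L^1}+h\|\nabla(\widetilde w-v_h)\|_{L^1}\le ch^2\|D^2\widetilde w\|_{L^1},$$

cf. [6, Section 4.4]. We obtain $\mathrm{TV}(v_h)\le(1+cr+ch/r)V$ and $\|v-v_h\|_{L^1}\le crV$. Since $h/r=\theta$ and $r\le h^{1/2}\le\theta$, the theorem follows. □

**Corollary 5.3.** *Let $z_h\in Z_h$ be bounded in $BV(\Omega)$, with $z_h\to z$ in $L^1(\Omega)$ and $h\Pi(z_h)\to0$. Then every $v\in K(z)$ has a mutual recovery sequence $v_h\in K_h(z_h)$.*

*Proof.* Apply Theorem 5.2 with $\psi=z_h$ to $v\wedge z_h$ and use Lemma 2.1. □

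**Remark 5.4.** Let $g\in L^\infty(\Omega)$ and $\psi\in Z_h$. Let $y$ and $y_h$ minimize $\mathrm{TV}+\frac\alpha2\|\cdot-g\|_{L^2}^2$ in $K(\psi)$ and $K_h(\psi)$, respectively. Comparison with $0$ bounds $\mathrm{TV}(y)$, so strong convexity and Theorem 5.2 give

$$\frac\alpha2\|y-y_h\|_{L^2}^2\le c\,\big(h(1+\Pi(\psi))\big)^{1/2}$$

with $c$ independent of $\psi$. For a vanishing lower obstacle this is the rate of [3, Proposition 4.1] with an explicit dependence on the upper obstacle.

## 6. Convergence of the discrete evolutions

**6.1. Counting pits.** Let Assumption 2.2 hold. The next lemma shows that newly created small pits can be filled in with a definite saving of total variation and very little change in $L^1(\Omega)$. It is essential that $\Pi_n(z)$ enters with the factor one, since the estimate will be summed over arbitrarily many steps.

**Lemma 6.1** (Filling). *Let $n<\#\mathcal N_h$ and $y,z\in Z_h$ with $y\le z$. There is $v\in Z_h$ with $y\le v\le z$ and $v=y$ on $\mathcal X_h$ such that $\gamma=\mathrm{TV}(y)-\mathrm{TV}(v)$ is nonnegative and*

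$$h\Pi_n(y)\le h\Pi_n(z)+c\gamma,\qquad\|v-y\|_{L^1}\le cnh\gamma .$$

*Proof.* Let $\mathcal C(s)$ be the set of small pits of $y$ at level $s$ on which $z\ge s$, and let $\nu=\int_0^1\#\mathcal C(s)\,\mathrm ds$. Every other small pit of $y$ contains a small pit of $z$ at the same level. Hence $\Pi_n(y)\le\Pi_n(z)+\nu$.

We raise the new pits level by level and define

$$v_\lambda=y+\int_0^\lambda\sum_{C\in\mathcal C(s)}\varphi_C\,\mathrm ds,\qquad v=v_1 .$$

Then $v=y$ on $\mathcal X_h$ and $\|v-y\|_{L^1}\le cnh^2\nu$. If a node $p$ lies in a pit of $\mathcal C(s)$, then $y(p)<s\le z(p)$, and $p$ lies in a pit of $\mathcal C(s')$ for every $s'\in(y(p),s)$. Consequently $y\le v\le z$, and $v_\lambda=\lambda$ on every $C\in\mathcal C(\lambda)$.

It remains to show $\gamma\ge ch\nu$. Let $\lambda$ differ from all nodal values of $y$ and $z$, so that $\mathcal C$ is constant near $\lambda$. Fix $C\in\mathcal C(\lambda)$. Every neighbor $q\notin C$ of $C$ satisfies $v_\lambda(q)=y(q)>\lambda$. For the triangles $T$ that meet $C$ we compute $d_T=\frac{\mathrm d}{\mathrm d\lambda}\int_T|\nabla v_\lambda|\,\mathrm dx$.

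If all three vertices belong to $C$, then $d_T=0$.

If exactly one vertex $q$ lies outside $C$, then $\nabla v_\lambda=(y(q)-\lambda)\nabla\varphi_q$ and

$$d_T=-|T||\nabla\varphi_q|\le-ch. \tag{7}$$

If exactly one vertex $p$ belongs to $C$, let $q_1,q_2$ be the other vertices and $\beta_1,\beta_2\le\pi/2$ the angles there. Then $\nabla v_\lambda=\sum_i(y(q_i)-\lambda)\nabla\varphi_{q_i}$ has positive coefficients. Moreover, $\nabla\varphi_p\cdot\nabla\varphi_{q_1}=-|\nabla\varphi_p||\nabla\varphi_{q_1}|\cos\beta_2$, and likewise with the indices exchanged. The triangle inequality yields

$$d_T=|T|\,\frac{\nabla v_\lambda\cdot\nabla\varphi_p}{|\nabla v_\lambda|}\le-|T||\nabla\varphi_p|\min\{\cos\beta_1,\cos\beta_2\}\le0. \tag{8}$$

At least one of these triangles satisfies $d_T\le-ch$. If $C$ is a single node, this follows from (8) and Assumption 2.2. Otherwise $C$ contains both ends of an edge. Any two triangles are joined by a chain of triangles with common edges. So if no triangle had exactly two vertices in $C$, we would have $C=\mathcal N_h$, contradicting $\#C\le n$. Thus (7) applies to some triangle.

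Different pits meet different triangles, and $v_\lambda$ does not change on the remaining ones. Therefore $\frac{\mathrm d}{\mathrm d\lambda}\mathrm{TV}(v_\lambda)\le-ch\,\#\mathcal C(\lambda)$, and integration gives $\gamma\ge ch\nu$. □

Large pits are controlled by the total variation alone.

**Lemma 6.2.** *For $v\in Z_h$ and $n\in\mathbb N$ we have*

$$h\Pi(v)\le h\Pi_n(v)+h(1+\#\mathcal X_h)+cn^{-1/2}\,\mathrm{TV}(v).$$

*Proof.* At a given level $s$, at most $\#\mathcal X_h$ pits meet $\mathcal X_h$, and at most one has $|\operatorname{supp}\varphi_C|>|\Omega|/2$. For any other pit $C$ that is not small, the Sobolev–Poincaré inequality gives

$$hn^{1/2}\le c\|\varphi_C\|_{L^2}\le c\|\nabla\varphi_C\|_{L^1}.$$

The sum of $\|\nabla\varphi_C\|_{L^1}$ over all pits at level $s$ is at most $ch\,\#\{T:\min_Tv<s\le\max_Tv\}$. The integral of this bound over $s$ is $ch\sum_T(\max_Tv-\min_Tv)\le c\,\mathrm{TV}(v)$. □

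**6.2. A priori estimates.** We now assume the hypotheses of Theorem 4.3. Both algorithms satisfy

$$E_h(t_k,z_h^k)\le E_h(t_k,z_h^{k-1})+\delta .$$

For Algorithm 4.1 this follows by comparison with $z_h^{k-1}$. For Algorithm 4.2 we make the same comparison in step (2) and add the inequality

$$\int_\Omega\big(a(z_h^k)-a(z_h^{k-1})\big)\big(W_h^k-\min\{W_h^k,M_h\}\big)\,\mathrm dx\le0,$$

which holds by irreversibility and monotonicity of $a$. This removes the cap. It then suffices to note that $J_h(t_k,z_h^k)\le F(t_k,u_h^k,z_h^k)$ and $F(t_k,u_h^k,z_h^{k-1})=J_h(t_k,z_h^{k-1})$.

Summation gives, for $k\le l$,

$$E_h(t_l,z_h^l)\le E_h(t_k,z_h^k)+\int_{t_k}^{t_l}\partial_tJ_h(\xi,z_h(\xi))\,\mathrm d\xi+(l-k)\delta. \tag{9}$$

Thus $z_h(t)$ is bounded in $BV(\Omega)$ uniformly in $h$ and $t$. Since $z_h$ is monotone in time, Helly's selection principle provides a subsequence, which we fix, with

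$$z_h(t)\to z(t)\quad\text{in }L^1(\Omega)\quad\text{for every }t\in[0,1].$$

The limit is nonincreasing and hence continuous in $L^1(\Omega)$ outside a countable set of times. From (9), Lemma 3.2 and the strict convergence of $z_h^0$ we obtain

$$E(t,z(t))\le\limsup_{h\to0}\mathrm{TV}(z_h(t))+J(t,z(t))\le E(0,z_0)+\int_0^t\partial_tJ(\xi,z(\xi))\,\mathrm d\xi. \tag{10}$$

For $t'<t''$ set

$$R(t',t'')=\int_{t'}^{t''}\big|\partial_tJ(\xi,z(\xi))-\partial_tJ(\xi,z(t''))\big|\,\mathrm d\xi .$$

For fixed $t>0$ and $\xi_i=it/N$, the almost everywhere continuity of $z$ and dominated convergence imply

$$\sum_{i=1}^NR(\xi_{i-1},\xi_i)\to0\qquad\text{as }N\to\infty. \tag{11}$$

**Proposition 6.3.** *In all three cases of Theorem 4.3 we have, along this subsequence, $h\Pi(z_h(t))\to0$ for every $t\in[0,1]$.*

*Proof.* By Lemma 6.2 it suffices to prove $h\Pi_n(z_h(t))\to0$ for each fixed $n$.

*Initial data.* Apply Lemma 6.1 to the pair $z_h^0\le1$, obtaining $v_h$ and $\gamma_h$. Since $\gamma_h$ is bounded, $v_h\to z_0$ in $L^1(\Omega)$. Lower semicontinuity and strict convergence of $z_h^0$ then force $\gamma_h\to0$. As $\Pi_n(1)=0$, we get $h\Pi_n(z_h^0)\to0$.

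*Algorithm 4.2.* In case (ii) set $M_h'=M_h$. In case (iii) add the vertices of the exceptional triangles to $\mathcal X_h$, which preserves Assumption 2.2. Apply Lemma 6.1 to $z_h^k\le z_h^{k-1}$. The resulting function $v$ is admissible in step (2), and $\min\{W_h^k,M_h\}\le M_h'$ where $v\ne z_h^k$. Since $v\ge z_h^k$ and $\rho\ge0$,

$$\gamma\le cM_h'\|v-z_h^k\|_{L^1}+\delta\le cnhM_h'\,\gamma+\delta .$$

For small $h$ this gives $\gamma\le2\delta$ in every step. Summing over the steps,

$$\max_kh\Pi_n(z_h^k)\le h\Pi_n(z_h^0)+c\delta/\tau\to0 .$$

*Algorithm 4.1.* Here no pointwise bound on the force is available, and we treat many steps at once. Fix $t'<t''$ and write $z_h(t')=z_h^k$ and $z_h(t'')=z_h^l$, where $k<l$ for small $\tau$. Apply Lemma 6.1 to $z_h^l\le z_h^k$, obtaining $v_h$ and $\gamma_h$. Again $\gamma_h$ is bounded, so $v_h\to z(t'')$ in $L^1(\Omega)$.

The function $v_h$ is admissible in step $k+1$, whence

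$$E_h(t_{k+1},z_h^{k+1})\le E_h(t_{k+1},v_h)+\delta=E_h(t_l,v_h)-\int_{t_{k+1}}^{t_l}\partial_tJ_h(\xi,v_h)\,\mathrm d\xi+\delta .$$

Combining this with (9) between $t_{k+1}$ and $t_l$ gives

$$\gamma_h\le J_h(t_l,v_h)-J_h(t_l,z_h^l)+\int_{t_{k+1}}^{t_l}\partial_tJ_h(\xi,z_h(\xi))-\partial_tJ_h(\xi,v_h)\,\mathrm d\xi+\delta/\tau .$$

By Lemma 3.2 we have $\limsup_h\gamma_h\le R(t',t'')$, and therefore

$$\limsup_{h\to0}\big(h\Pi_n(z_h(t''))-h\Pi_n(z_h(t'))\big)\le cR(t',t'').$$

We sum this over the intervals $[\xi_{i-1},\xi_i]$, let $N\to\infty$, and use (11). □

**6.3. Proof of Theorem 4.3.** Let $t>0$ and $v\in K(z(t))$. Write $z_h(t)=z_h^k$, where $k\ge1$ for small $\tau$. By Proposition 6.3 and Corollary 5.3 there is a mutual recovery sequence

$$v_h\in K_h(z_h^k)\subset K_h(z_h^{k-1}).$$

*(i)* The definition of $z_h^k$ gives

$$0\le \mathrm{TV}(v_h)-\mathrm{TV}(z_h^k)+J_h(t_k,v_h)-J_h(t_k,z_h^k)+\delta .$$

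By (2) and Lemma 3.2 we obtain $E(t,z(t))\le E(t,v)$. Thus $z(t)$ is stable for $t>0$, and it is stable for $t=0$ by assumption.

Testing stability at $\xi_{i-1}$ with $z(\xi_i)$ yields

$$E(\xi_i,z(\xi_i))-E(\xi_{i-1},z(\xi_{i-1}))\ge\int_{\xi_{i-1}}^{\xi_i}\partial_tJ(\xi,z(\xi_i))\,\mathrm d\xi .$$

Summation and (11) prove "$\ge$" in (3). Hence both inequalities in (10) are equalities, which gives the energy balance and strict convergence. The displacements converge by Lemma 3.2.

*(ii), (iii)* Suppose first that $z$ is left-continuous at $t$. For $t'<t$ and small $\tau$ we have $z_h(t)\le z_h^{k-1}\le z_h(t')$. Letting $h\to0$ and then $t'\uparrow t$ shows that $z_h^{k-1}\to z(t)$ in $L^1(\Omega)$. Lemma 3.2 gives $u_h^k\to u:=u(t,z(t))$ in $U$. Since $M_h\to\infty$ or $M_h=\infty$, it follows that

$$\min\{W_h^k,M_h\}\to W\big(e(u+u_D(t))\big)\quad\text{in }L^1(\Omega).$$

We compare $z_h^k$ with $v_h$ in step (2) of the algorithm and pass to the limit with the recovery property (2). This proves semistability of $z(t)$. The energy inequality is (10).

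At the countably many remaining times $t>0$ we replace $z(t)$ by its left limit. This preserves monotonicity and the integral in (3). Approaching $t$ from the left through points of continuity, semistability carries over by Lemmas 2.1 and 3.2, and the energy inequality by lower semicontinuity. □

## 7. An example of a pinned interface

The following example shows that the bound on $\Pi$ cannot be omitted.

Let $\Omega=(0,1)^2$ be divided into squares of side $d=2^{-j}$, $j\ge3$, each halved by its diagonal in the direction $(1,1)$. Then $h=\sqrt2d$ and Assumption 2.2 holds. Let $L$ be the line $x_2=1/4+x_1/2$, and define $z_h\in Z_h$ by

$$z_h(p)=\begin{cases}1&\text{if $p$ lies above }L,\\ 0&\text{if }p\in L,\\ 9/10&\text{if $p$ lies below }L.\end{cases}$$

These functions are bounded in $BV(\Omega)$. They converge in $L^1(\Omega)$ to the function $z$ that equals $1$ above $L$ and $9/10$ below $L$.

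**Proposition 7.1.** *Let $f=0$, $u_D=0$ and $\rho>8$. Then $z_h$ is the unique minimizer of $E_h(t,\cdot)$ in $K_h(z_h)$, but $z$ is neither stable nor semistable. In particular, some $v\in K(z)$ has no mutual recovery sequence in $K_h(z_h)$.*

*Proof.* All displacements vanish, so each of the minimality conditions refers to the functional $\mathrm{TV}(v)+\rho\int_\Omega(1-v)\,\mathrm dx$. Lowering $z$ to $9/10$ on the triangle with vertices $(0,\frac14)$, $(2s,\frac14+s)$, $(0,\frac14+s)$ changes this functional by

$$\tfrac1{10}\big(\rho s^2-(\sqrt5-2)s\big).$$

This is negative for small $s>0$, so $z$ is neither stable nor semistable.

Let $\Sigma$ be the union of the triangles that have a vertex on $L$. It is the region between the graphs of two functions $\frac18\le\phi_-<\phi_+\le\frac78$ of $x_1$, which are affine between consecutive grid points. Outside $\Sigma$ we have $\nabla z_h=0$. In $\Sigma$ set $\sigma=\nabla z_h/|\nabla z_h|$.

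Let $v\in K_h(z_h)$ and $w=z_h-v$. Then $w\ge0$, and $w$ vanishes at every node $o\in L$. We label the neighbors of $o$ by compass directions. The triangles at $o$ contribute as follows.

| $T$ | $d\,\nabla z_h$ | upper bound for $\frac2d\int_T\sigma\cdot\nabla w\,\mathrm dx$ |
|---|---|---|
| $o,E,NE$ | $(0.9,\ 0.1)$ | $w_E+w_{NE}/9$ |
| $o,NE,N$ | $(0,\ 1)$ | $w_N$ |
| $o,N,W$ | $(-1,\ 1)$ | $(w_N+w_W)/\sqrt2$ |
| $o,W,SW$ | $(-1,\ 0.1)$ | $1.1\,w_W$ |
| $o,SW,S$ | $(0,\ -0.9)$ | $w_S$ |
| $o,S,E$ | $(0.9,\ -0.9)$ | $(w_S+w_E)/\sqrt2$ |

The neighbors $NE$ and $E$ of one node on $L$ are the neighbors $W$ and $SW$ of the next. After summation, every node on the two graphs thus has a coefficient of at most $1/9+1/\sqrt2+1.1<2$. The four end nodes have coefficients of at most $1$. Comparison with the trapezoidal rule, which is exact here, gives

$$\int_\Sigma\sigma\cdot\nabla w\,\mathrm dx\le\sum_\pm\int_0^1w(x_1,\phi_\pm(x_1))\,\mathrm dx_1\le\int_{\Omega\setminus\Sigma}|\partial_2w|\,\mathrm dx+8\int_\Omega w\,\mathrm dx .$$

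The second inequality is the trace inequality on vertical segments of length at least $1/8$. By convexity,

$$\mathrm{TV}(v)\ge \mathrm{TV}(z_h)-\int_\Sigma\sigma\cdot\nabla w\,\mathrm dx+\int_{\Omega\setminus\Sigma}|\nabla w|\,\mathrm dx\ge \mathrm{TV}(z_h)-8\int_\Omega w\,\mathrm dx .$$

Since $\rho>8$, the function $z_h$ is the unique minimizer. If discrete mutual recovery sequences existed for all $v\in K(z)$, this minimality would pass to $z$, which we have excluded. □

**Remark 7.2.** (a) Started from $z_h^0=z_h$ with $\delta=0$, both algorithms remain at $z_h$, and their limit is unstable at all times. For strictly convergent initial data this cannot happen, since the proof of stability at positive times in Section 6.3 does not use stability of $z_0$.

(b) By homogeneity, Proposition 7.1 also holds for $\lambda z_h$ and $\lambda z$ with any $\lambda\in(0,1]$. We have $\Pi(z_h)\le1+1/(2d)$ and $\Pi(\lambda z_h)\le\lambda\Pi(z_h)+1$, so $\limsup_hh\Pi(\lambda z_h)\le\lambda$. The condition $h\Pi(z_h)\to0$ in Corollary 5.3 therefore cannot be replaced by any positive upper bound.
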